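# A Square-Root Law for the Decision Quality Retained by Linear Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear surrogate replaces the $n$ variables of an optimization problem by $m<n$ meta-variables through a reparameterization $x=Py$. We ask what fraction of the expected optimal value the best such surrogate is guaranteed to retain. For nonnegative linear objectives over a convex region, the worst-case fraction is $s/(s+n-m)$, where $s=\min\{m,\sqrt n\}$. This is tight up to a factor $O(\sqrt{\log n})$ for every $m$, and up to a constant when $m\le\sqrt n$ or $m\ge n-n/\log n$. Thus $n/2$ meta-variables guarantee hardly more than $\sqrt n$ do, and a fixed fraction of the optimum requires $n-\Theta(\sqrt n)$ of them. Concave objectives obey the same law when $m$ is proportional to $n$. The hard instance is a polytope with polynomially many vertices. As a by-product, it removes the logarithm from the rank threshold in the Gluskin–Litvak–Tomczak-Jaegermann example of a convex body without symmetric projections.

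## 1 Introduction

Decision-focused learning solves an optimization problem at every training step, which makes large problems expensive. Wang, Wilder, Perrault and Tambe [1] reduce this cost by writing the decision as $x=Py$ and learning the matrix $P$ together with the predictive model. They observe that the number $m$ of meta-variables trades representational power against generalization, and they bound the generalization side. Their experiments set $m$ to 10% of the problem size.

The representational side is left unquantified. If 10% of the variables are kept and $P$ is chosen perfectly, how much of the optimal value survives? A natural guess is at least 10%, and this is correct for linear objectives under budget constraints. We show that on general convex regions the answer is about $1/\sqrt n$. The obstacle is that the surrogate must satisfy the original constraints exactly. A subspace can have a large component along every optimal solution and still meet the feasible region only in poor decisions.

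We make three contributions. First, we construct surrogates with guarantees that depend only on $n$ and $m$, by (i) sampling optimal solutions, (ii) averaging groups of well-spread feasible points, and (iii) imposing a few equations that are cheap to repair. Second, we give an instance on which no surrogate of any size does substantially better than the last of these constructions would suggest. Together with the simplex, it determines the worst case for linear objectives. Finally, we derive a new bound on the asymmetry of projections of convex bodies.

**Related work.** Sakaue and Oki [2] bound the generalization error of learned projections for linear programs. Such bounds, like the one in [1], compare training and test performance, and do not compare the surrogate with the full problem. Ye, Amin and Ozdaglar [3] and Ye and Bennouna [4] study lossless compression, which is possible when the optimal solutions span few dimensions. Our question concerns the loss when they do not. Random projections [5] and column sampling [6] have guarantees involving instance-specific quantities. Drygala et al. [7] select a finite portfolio of solutions that competes with the best portfolio of the same size. We know of no earlier determination of the worst-case loss of the best subspace.

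The closest work is geometric. Gluskin, Litvak and Tomczak-Jaegermann [8] constructed a convex body whose projections of rank $k>C\sqrt{n\log n}$ are all far from symmetric. Asymmetry supplies one bad direction for each projection. We need more: a fixed distribution of objectives that is bad on average for every subspace. Our proofs use the Welch bound argument [10], volumetric spanners [11, 12], volume sampling [13], and Gluskin's random polytopes and volume estimates [14, 15]. Each is identified where it is used.

## 2 Problem Statement

An *instance* consists of a nonempty compact convex region $S\subset\mathbb R^n$, an objective $f(x,\theta)$ to be maximized, and a distribution $\mathcal D$ of the parameter $\theta$. The objective is nonnegative on $S$, continuous in $x$ and measurable in $\theta$. For $P\in\mathbb R^{n\times m}$, define

$$\mathrm{OPT}(\theta)=\max_{x\in S}f(x,\theta),\qquad \mathrm{OPT}(\theta,P)=\max_{y:\,Py\in S}f(Py,\theta).$$

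An infeasible surrogate has value $0$. We assume $0<\mathbb E\,\mathrm{OPT}(\theta)<\infty$ and define the *retention* of the instance as

$$R_m=\sup_{P\in\mathbb R^{n\times m}}\frac{\mathbb E\,\mathrm{OPT}(\theta,P)}{\mathbb E\,\mathrm{OPT}(\theta)}.$$

Nonnegativity fixes a baseline. If we subtract from a concave objective its minimum over $S$, then $1-R_m$ is the best achievable expected regret divided by the expected range of the objective.

The surrogate is given the true $\theta$, so an upper bound on $R_m$ applies to every predictive model and training method. An affine reparameterization $x=x_0+Py$ is covered by one additional meta-variable.

An instance is *linear* if $f(x,\theta)=\theta^\top x$, and *concave* if each $f(\cdot,\theta)$ is concave. Let $\rho_{\rm lin}(n,m)$ and $\rho_{\rm con}(n,m)$ be the infima of $R_m$ over these two classes. Throughout, $1\le m<n$, and $k=n-m$ is the number of variables removed. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

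## 3 The Square-Root Law

Proportional retention would give $m/n=m/(m+k)$. Our main result says that in the worst case, $m$ in the last expression must be capped at about $\sqrt n$.

**Theorem 1.** *Let $s=\min\{m,\sqrt n\}$ and $\sigma=\sqrt{n+k\log n}$. There is an absolute constant $C$ such that*

$$\frac{s}{s+8k}\le\rho_{\rm lin}(n,m)\le\min\left\{\frac{m}{m+k},\ \frac{C\sigma}{C\sigma+k}\right\}.$$

*Moreover,*

$$\frac{\sqrt m}{\sqrt m+12k}\le\rho_{\rm con}(n,m)\le\rho_{\rm lin}(n,m).$$

The theorem describes four regimes.

| Surrogate size | Worst-case retention $\rho_{\rm lin}(n,m)$ |
|---|---|
| $m\le\sqrt n$ | $\Theta(m/n)$ |
| $\sqrt n\le m\le n/2$ | $1/\sqrt n$, up to a factor $O(\sqrt{\log n})$ |
| $\sqrt n\le k\le n/2$ | $\sqrt n/k$, up to a factor $O(\sqrt{1+k\log n/n})$ |
| $k\le\sqrt n$ | $1-\Theta(k/\sqrt n)$ |

Solving the inequalities for $k$ gives the exact order of the compression that is always possible.

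**Corollary 1.** *Fix $\alpha\in(0,1)$. For linear instances and for concave instances, the least surrogate size that guarantees retention $\alpha$ is $n-\Theta_\alpha(\sqrt n)$ as $n\to\infty$.*

## 4 Analysis of Surrogate Size

We treat in turn (i) regions where retention is proportional, (ii) small surrogates, (iii) large surrogates, and (iv) the hard instance. All proofs are in the Appendix.

### 4.1 Proportional Retention on Down-Closed Regions

A region $S\subset\mathbb R^n_+$ is down-closed if $0\le x'\le x\in S$ implies $x'\in S$. Budget constraints have this form. The following elementary fact is our baseline.

**Proposition 1.** *If $S$ is down-closed and each $f(\cdot,\theta)$ is DR-submodular, then $R_m\ge m/n$. Equality holds for the linear instance with $S=\{x\ge0:\sum_i x_i\le1\}$ and $\theta$ uniform on the standard basis.*

### 4.2 Surrogates with Few Meta-variables

On a general region, setting coordinates to zero may destroy feasibility. We instead use optimal solutions of sampled objectives as the columns of $P$.

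**Theorem 2.** *Every linear instance satisfies $R_m\ge 1/(n/m+\sqrt n)$.*

With Proposition 1, this gives $\rho_{\rm lin}(n,m)=(1-o(1))\,m/n$ for $m=o(\sqrt n)$. In this range the simplex is asymptotically the worst region.

For concave objectives we give a construction that does not use the distribution at all.

**Theorem 3.** *For every $S$ there is $P\in\mathbb R^{n\times m}$, with columns in $S$, such that every continuous nonnegative concave $f$ on $S$ satisfies*

$$\max_{Py\in S}f(Py)\ge\frac{\sqrt m}{3n}\max_{x\in S}f(x).$$

Both constructions have feasible columns. When $S\subset\mathbb R^n_+$, they therefore satisfy the condition $P\ge0$ used in [1] to preserve DR-submodularity.

### 4.3 Surrogates that Remove Few Variables

A large surrogate is better described by the $k$ equations it imposes. We choose equations that an optimal solution can be made to satisfy by mixing in a small amount of other feasible points.

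**Theorem 4.** *If $k\le n/2$, every concave instance satisfies*

$$R_m\ge\left(1+\frac{2k}{\sqrt{n-2k+1}}\right)^{-1}.$$

Thus $o(\sqrt n)$ variables can always be removed with vanishing relative loss.

### 4.4 A Feasible Region with No Good Surrogate

We use a polytope with nearly orthogonal vertices, where each objective favors one vertex. Adapting $P$ to some of the vertices helps the others only to the extent seen in Theorem 4, up to the logarithmic term in $\sigma$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ there is a linear instance, whose region is an $n$-dimensional polytope with at most $n^7+1$ vertices, such that for all $1\le m<n$,*

$$R_m\le\frac{C\sigma}{C\sigma+k},\qquad\sigma=\sqrt{n+k\log n}.$$

The *Minkowski asymmetry* of a convex body $K$ is the least $a>0$ such that $c-K\subset a(K-c)$ for some $c\in K$. It equals $1$ exactly when $K$ is centrally symmetric.

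**Corollary 2.** *For $2\le r\le n$, every rank-$r$ orthogonal projection of this polytope has Minkowski asymmetry at least $(r-1)/(C\sqrt{n+r\log n})$.*

All projections are therefore far from symmetric once their rank exceeds a large multiple of $\sqrt n$. The threshold in [8] is of order $\sqrt{n\log n}$.

## 5 Discussion of Results

**Choosing the surrogate size.** At $m=n/10$, the worst-case retention is between $\Omega(n^{-1/2})$ and $O(\sqrt{\log n/n})$, for both linear and concave objectives. Good performance at this size, as reported in [1], must come from structure in the region or the data. In the worst case, the best learned matrix beats the data-free guarantee of Theorem 3 by only $O(\sqrt{\log n})$.

**What remains open.** We have not removed the factor of up to $\sqrt{\log n}$ in the range $\sqrt n<m<n-n/\log n$. For concave objectives with $m=o(n)$, our lower bound of order $\sqrt m/n$ does not match the upper bound. The hard polytope has a polynomial-size description using auxiliary variables, but we do not know whether a polytope with polynomially many facets can be as hard.

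## 6 Conclusion

We determined, up to $O(\sqrt{\log n})$, the worst-case value retained by a linear surrogate of any size for linear objectives. Retention grows proportionally up to $\sqrt n$ meta-variables and then nearly stalls. It becomes a constant only when all but $O(\sqrt n)$ variables are kept.

# Appendix

## 7 Retention on Down-Closed Regions

*Proof of Proposition 1.* Fix $\theta$ and an optimal solution $x$. For $J\subset[n]$, let $x_J$ agree with $x$ on $J$ and vanish elsewhere. Then $x_J\in S$, and $F(J)=f(x_J,\theta)$ is a nonnegative submodular set function.

Along a uniformly random ordering of $[n]$, the expected marginal gains of $F$ are nonincreasing. The average of $F$ over sets of size $j$ is therefore concave in $j$, and at $j=m$ it is at least $(m/n)F([n])$. A uniformly random coordinate subspace thus retains at least $m/n$ in expectation, and so does some fixed one.

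For the simplex we use a trace argument. Compare the asymmetry bound for polytopes with few vertices in [9]. Given $P$, let $Z$ be the matrix whose $i$th column is a surrogate optimum $Py$ for $\theta=e_i$. Then $Z$ has rank at most $m$, nonnegative entries, and column sums at most $1$. It has at most $m$ nonzero eigenvalues, each of modulus at most $1$. Hence $\sum_i\mathrm{OPT}(e_i,P)=\operatorname{tr}Z\le m$, while $\mathrm{OPT}(e_i)=1$. ∎

## 8 Construction of Surrogates

In the proofs of Theorems 2 and 4 we assume $\mathrm{OPT}(\theta)=1$. To arrange this, reweight $\mathcal D$ by the density $\mathrm{OPT}(\theta)/\mathbb E\,\mathrm{OPT}(\theta)$ and divide $f(\cdot,\theta)$ by $\mathrm{OPT}(\theta)$. This preserves $R_m$, linearity and concavity.

Let $X=X(\theta)$ be a measurable choice of optimal solution, and put $\Sigma=\mathbb E\,XX^\top$. Almost surely $X\in\operatorname{range}\Sigma$.

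*Proof of Theorem 2.* We begin as in the Welch bound [10]. Let $\kappa(\theta)=X^\top\Sigma^+X$, so that $\mathbb E\kappa=\operatorname{rank}\Sigma\le n$. By Cauchy–Schwarz,

$$1=(\theta^\top X)^2\le\kappa(\theta)\,\theta^\top\Sigma\theta.\tag{1}$$

Let the columns of $P$ be independent copies $X_1,\dots,X_m$ of $X$, independent of $\theta$. Fix $\theta$. Put $Z_j=\theta^\top X_j\in[0,1]$ and $M=\mathbb E\max_jZ_j$. The columns are feasible, so $\mathbb E_P\,\mathrm{OPT}(\theta,P)\ge M$.

With an empty maximum read as $0$, we have

$$\sum_jZ_j^2\le\max_jZ_j+\sum_jZ_j\max_{l\ne j}Z_l.$$

Indeed, we use $Z_j^2\le Z_j$ for one maximizing index, and $Z_j\le\max_{l\ne j}Z_l$ for all the others. Taking expectations and using independence gives $m\,\theta^\top\Sigma\theta\le M+mM^2$. By (1),

$$1\le(\kappa/m)M+(\sqrt\kappa M)^2.$$

If $(\kappa/m+\sqrt\kappa)M<1$, the right side would be less than $1$. Hence $M\ge1/(\kappa/m+\sqrt\kappa)$. Averaging over $\theta$, Jensen's inequality gives

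$$\mathbb E_P\,\mathbb E_\theta\,\mathrm{OPT}(\theta,P)\ge\frac1{\mathbb E\kappa/m+\mathbb E\sqrt\kappa}\ge\frac1{n/m+\sqrt n}.\qquad∎$$

*Proof of Theorem 3.* Let $b=\lfloor3n/m\rfloor$ and $r=mb\ge2n+1$. Write $\tilde x=(x,1)$, and work in the span of $\{\tilde x:x\in S\}$, which has dimension $d\le n+1$.

We first recall the volumetric spanner argument of [12]. Choose $u_1,\dots,u_r\in S$, with repetitions allowed, to maximize the determinant of $A=\sum_j\tilde u_j\tilde u_j^\top$. Put $\ell(x,x')=\tilde x^\top A^{-1}\tilde x'$. Replacing $u_j$ by $x\in S$ multiplies the determinant by

$$(1-\ell(u_j,u_j))(1+\ell(x,x))+\ell(u_j,x)^2\le1.$$

Sum over $j$, using $\sum_j\ell(u_j,u_j)=d$ and $\sum_j\ell(u_j,x)^2=\ell(x,x)$. This gives $\ell(x,x)\le d/(r-d+1)\le1$. The coefficients $\alpha_j=\ell(u_j,x)$ therefore satisfy

$$x=\sum_j\alpha_ju_j,\qquad\sum_j\alpha_j=1,\qquad\sum_j\alpha_j^2\le1.$$

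Now partition $[r]$ into $m$ groups of size $b$, and let $G(j)$ be the group containing $j$. The columns of $P$ are the averages of the $u_j$ over the groups.

Given $x\in S$, let $a_G=\max_{j\in G}|\alpha_j|$ and $W=b\sum_Ga_G$. Then $1\le W\le b\sqrt m\le3n/\sqrt m$. Define

$$z=\frac1W\sum_ja_{G(j)}u_j=\frac1W\,x+\sum_j\frac{a_{G(j)}-\alpha_j}{W}\,u_j.$$

The first expression shows that $z\in\operatorname{range}P$. The second is a convex combination of points of $S$. Concavity and nonnegativity give $f(z)\ge f(x)/W$. ∎

*Proof of Theorem 4.* Let $H=\operatorname{range}\Sigma$ and $d=\dim H$. If $d\le m$, then $R_m=1$. Otherwise put $r=2(d-m)$. Then $r\le2k$ and $d-r=2m-d\ge n-2k\ge0$. In this proof, $H$ carries the inner product $\langle x,x'\rangle=x^\top\Sigma^+x'$ and its norm, so that $\mathbb E\langle v,X\rangle^2=|v|^2$ for $v\in H$.

We select $r$ feasible points by volume sampling, as in [13]. Let $\Gamma$ be the Gram matrix of $r$ independent copies of $X$. For each subspace $F\subset H$ we have $\mathbb E\operatorname{dist}(X,F)^2=d-\dim F$. Gram–Schmidt then gives

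$$\mathbb E\det\Gamma=d(d-1)\cdots(d-r+1).$$

Let $\Gamma_{-a}$ omit row and column $a$. By the cofactor formula and the same computation for $r-1$ copies,

$$\mathbb E\big[\det\Gamma\cdot\operatorname{tr}\Gamma^{-1};\ \det\Gamma>0\big]\le\sum_a\mathbb E\det\Gamma_{-a}=\frac r{d-r+1}\,\mathbb E\det\Gamma.$$

So there are linearly independent $u_1,\dots,u_r\in S\cap H$ whose Gram matrix has $\operatorname{tr}\Gamma^{-1}\le r/(d-r+1)$. Their dual basis $v_1,\dots,v_r$, taken within their span, satisfies

$$\langle v_a,u_b\rangle=\delta_{ab},\qquad\sum_a|v_a|^2\le\frac r{d-r+1}.$$

Split $[r]$ into pairs, and write $a'$ for the partner of $a$. Choose $P$ with range

$$V=\{x\in H:\langle v_a,x\rangle=\langle v_{a'},x\rangle\text{ for all }a\},$$

which has dimension $d-r/2=m$. Define

$$t_a=\max\{0,\langle v_{a'}-v_a,X\rangle\},\qquad t=\sum_at_a,\qquad z=\frac{X+\sum_at_au_a}{1+t}\in S.$$

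The quantity $(1+t)\langle v_a,z\rangle=\max\{\langle v_a,X\rangle,\langle v_{a'},X\rangle\}$ is the same for $a$ and $a'$. Hence $z\in V$. By concavity and nonnegativity, $f(z,\theta)\ge1/(1+t)$. Finally,

$$\mathbb Et\le\sum_a\mathbb E|\langle v_a,X\rangle|\le\sum_a|v_a|\le\frac r{\sqrt{d-r+1}}\le\frac{2k}{\sqrt{n-2k+1}},$$

and Jensen's inequality completes the proof. ∎

## 9 The Hard Feasible Region

We use Hoeffding's inequality and the following standard facts. Here $\gamma$ is the standard Gaussian measure.

- **(F1)** If $F$ is $1$-Lipschitz and $g\sim\gamma$, then $\Pr[F(g)>\mathbb EF(g)+t]\le e^{-t^2/2}$ for $t\ge0$ [16]. In one dimension, also $\Pr[|g|>t]\le e^{-t^2/2}$.
- **(F2)** An $n\times r$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt r$ [16].
- **(F3)** For finitely many origin-symmetric slabs $B_j$, we have $\gamma(\bigcap_jB_j)\ge\prod_j\gamma(B_j)$ (Šidák [17]).
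- **(F4)** An origin-symmetric convex body $B\subset\mathbb R^k$ and its polar satisfy $\operatorname{vol}(B)\operatorname{vol}(B^\circ)\le\omega_k^2\le(2\pi e/k)^k$, where $\omega_k$ is the volume of the unit ball (Blaschke–Santaló [18]).

We assume $n\ge n_0$ for a sufficiently large absolute constant $n_0$. For $n<n_0$, the simplex of Proposition 1 satisfies Theorem 5 as soon as $C\ge\sqrt{n_0}$. Set

$$N=n^7,\qquad T=n^5,\qquad L=\sqrt{n\log n},\qquad\tau=\tau_k=\sqrt{200(n+k\log n)}.$$

Fix $\mu\in\mathbb R^n$ with $|\mu|^2=13L$. Let $x_j=\mu+g_j$ for $j\in[N]$, where the $g_j$ are independent standard Gaussian vectors. The instance is

$$S=\operatorname{conv}\{0,x_1,\dots,x_N\},\qquad\theta\text{ uniform on }\{\theta_i=x_i/|x_i|^2:i\in[N]\}.$$

This is a variant of Gluskin's polytopes [14], and it is almost surely $n$-dimensional. The shift $\mu$ makes the objectives nonnegative.

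**Lemma 1.** *With probability $1-o(1)$, all of the following hold.*

*(a) $n/2\le|x_j|^2\le4n$ for all $j$.*

*(b) $0\le\langle x_i,x_j\rangle\le26L$ for all $i\ne j$.*

*(c) For every $1\le k<n$, every orthogonal projection $Q$ of rank $k$, and every $r\in[N]$, the $r$th largest of the numbers $|Qx_j|$ is at most $\sqrt{nk/r}+\sqrt k+n^{1/3}$.*

*Proof.* Part (a) follows from (F1), a union bound and $|\mu|=o(\sqrt n)$.

For (b), write $\langle x_i,x_j\rangle=13L+\langle\mu,g_i\rangle+\langle x_i,g_j\rangle$. If $v$ is independent of a standard Gaussian $g$, then $|\langle v,g\rangle|\le6|v|\sqrt{\log n}$ except with probability $n^{-18}$. There are at most $N^2=n^{14}$ such events to consider. When they all hold and (a) holds, the last two terms are at most $L$ and $12L$ in absolute value.

For (c), let $J\subset[N]$ have size $r$, and let $G_J$ have columns $g_j$ for $j\in J$. The function $\sup_Q\|QG_J\|_F$, with $Q$ ranging over rank-$k$ projections, is $1$-Lipschitz in $G_J$. It is also at most $\sqrt k\,\|G_J\|_{\rm op}$. By (F1) and (F2),

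$$\sup_Q\|QG_J\|_F\le\sqrt k(\sqrt n+\sqrt r)+2\sqrt{r\log N}$$

except with probability $N^{-2r}$. A union bound over $k$, $r$ and $J$ costs at most $n\sum_{r\ge1}N^{-r}=o(1)$.

Given $Q$, let $J$ index the $r$ largest values of $|Qx_j|$. The smallest of these is at most $\|QG_J\|_F/\sqrt r+|\mu|$. Since $2\sqrt{\log N}+|\mu|\le n^{1/3}$, part (c) follows. ∎

We next define dual certificates. For $I\subset[N]$ and an orthogonal projection $Q$ of rank $k$, put $Y_I=\{x_j:j\notin I\}\cup\{e_1,\dots,e_n\}$ and

$$B_{I,Q}=\{u\in\operatorname{range}Q:\ |\langle u,y\rangle|\le\tau\text{ for all }y\in Y_I\},$$

$$h_{I,Q}(x)=\max_{u\in B_{I,Q}}\langle u,x\rangle,\qquad\psi_{I,Q}(x)=\frac{\tau}{\tau+h_{I,Q}(x)}\in[0,1].$$

The vectors $e_l$ ensure that $|u|\le\tau\sqrt n$ on $B_{I,Q}$. The function $\psi_{I,Q}$ will bound the weight that $x$ can carry in a mixture with the points outside $I$, if that mixture is to lie in $\ker Q$.

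Let $\bar\psi_{I,Q}$ be the expectation of $\psi_{I,Q}(\mu+g)$ over a fresh standard Gaussian $g$. None of these objects depends on the points $x_i$ with $i\in I$.

**Lemma 2.** *If the conclusions of Lemma 1 hold, then $1-\bar\psi_{I,Q}\ge k/(k+33\tau)$ for every $I$ and every $Q$ of rank $1\le k<n$.*

*Proof.* We combine (F3) and (F4) as in [15]. Put $p_y=\exp(-\tau^2/(2|Qy|^2))$, with $p_y=0$ if $Qy=0$. By (a), $p_y\le e^{-25}$ for all $y\in Y_I$.

Let $\beta=\sqrt k+n^{1/3}$. Then $\beta^2\le2(k+n/\log n)$, so $\tau^2\ge100\beta^2\log n$. By (c), the $r$th largest $|Qx_j|^2$ is at most $4\max\{nk/r,\beta^2\}$. The corresponding $p_{x_j}$ is therefore at most $e^{-25r/k}+n^{-12}$. Summing,

$$\sum_{y\in Y_I}p_y\le\frac k{25}+n^{-5}+ne^{-100n}\le\frac k2.$$

Write $B=B_{I,Q}$ and work in $\operatorname{range}Q$. By (F1) and (F3),

$$\gamma(B)\ge\prod_y(1-p_y)\ge e^{-2\sum_yp_y}\ge e^{-k}.$$

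Hence $\operatorname{vol}(B)\ge(2\pi)^{k/2}e^{-k}$.

The inequality $h_{I,Q}(x)\le k/16$ means that $Qx\in(k/16)B^\circ$. The density of $Q(\mu+g)$ is at most $(2\pi)^{-k/2}$, so (F4) gives

$$\Pr\big[h_{I,Q}(\mu+g)\le k/16\big]\le(2\pi)^{-k/2}(k/16)^k\operatorname{vol}(B^\circ)\le(e^2/16)^k\le\frac1{k+1}.$$

Therefore, using $\tau\ge1$,

$$1-\bar\psi_{I,Q}\ge\frac k{k+1}\cdot\frac k{k+16\tau}\ge\frac k{k+33\tau}.\qquad∎$$

Lemma 2 concerns a fresh point, whereas $P$ is chosen after seeing all the vertices. The next lemma bridges this gap.

For each $1\le k<n$, fix a maximal $n^{-3}$-separated set of rank-$k$ orthogonal projections in operator norm. Let $\mathcal N$ be the union of these sets. Volume comparison in $\mathbb R^{n\times n}$ gives $|\mathcal N|\le n(3n^3)^{n^2}$. Call a set $I\subset[N]$ of size $T$ *typical* if

$$\frac1T\sum_{i\in I}\psi_{I,Q}(x_i)\le\bar\psi_{I,Q}+\frac1n\qquad\text{for all }Q\in\mathcal N.$$

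**Lemma 3.** *With probability at least $1-1/n$, at most a $1/n$ fraction of the sets of size $T$ are not typical.*

*Proof.* Fix $I$ and condition on the points outside $I$. For each $Q$, the summands are then independent, lie in $[0,1]$, and have mean $\bar\psi_{I,Q}$. By Hoeffding's inequality, $I$ fails to be typical with probability at most $|\mathcal N|e^{-2T/n^2}\le n^{-2}$. Apply Markov's inequality to the fraction of sets that fail. ∎

*Proof of Theorem 5.* Fix points satisfying the conclusions of Lemmas 1 and 3. Put $\varepsilon=52\sqrt{\log n/n}<1$. Then $\theta_i^\top x_i=1$ and $0\le\theta_i^\top x_j\le\varepsilon$ for $j\ne i$. The objectives are thus nonnegative on $S$, and $\mathrm{OPT}(\theta_i)=1$.

Now fix any $m$ and $P$, and an $m$-dimensional subspace $V\supset\operatorname{range}P$. Define

$$\lambda_i=\max\Big\{w_i:\ w\in\mathbb R^N_+,\ \sum_jw_j\le1,\ \sum_jw_jx_j\in V\Big\}.$$

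Every point of $S\cap V$ has such a representation $w$, and its value under $\theta_i$ is at most $w_i+\varepsilon(1-w_i)$. Hence

$$1-\mathrm{OPT}(\theta_i,P)\ge(1-\varepsilon)(1-\lambda_i).\tag{2}$$

Apart from nonnegativity, this linear program has $k$ equations and one inequality. We may therefore fix an optimal solution $w^{(i)}$ with at most $k+1\le n$ nonzero entries.

Let $Q_0$ be the orthogonal projection onto $V^\perp$. Choose $Q\in\mathcal N$ of rank $k$ with $\|Q-Q_0\|_{\rm op}\le n^{-3}$. Call $i\in I$ *isolated* in $I$ if $w^{(i)}$ vanishes on $I\setminus\{i\}$.

Suppose that $i$ is isolated in $I$. Put $z=\sum_jw^{(i)}_jx_j$, so that $Q_0z=0$ and $|z|\le2\sqrt n$. Let $u\in B_{I,Q}$ attain $h_{I,Q}(x_i)$. Then

$$\lambda_ih_{I,Q}(x_i)-(1-\lambda_i)\tau\le\langle u,z\rangle=\langle u,(Q-Q_0)z\rangle\le\tau\sqrt n\cdot n^{-3}\cdot2\sqrt n\le\frac\tau n.$$

Rearranging gives

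$$\lambda_i\le\psi_{I,Q}(x_i)+\frac1n.\tag{3}$$

Choose $I$ uniformly among the sets of size $T$, keeping $Q$ and all $w^{(i)}$ fixed. Conditional on $i\in I$, the probability that $i$ is not isolated is at most $nT/N=1/n$. Use (3) for isolated indices and $\lambda_i\le1$ for the others. This gives

$$\frac1N\sum_i\lambda_i=\mathbb E_I\,\frac1T\sum_{i\in I}\lambda_i\le\mathbb E_I\,\frac1T\sum_{i\in I}\psi_{I,Q}(x_i)+\frac2n\le1-q+\frac4n,$$

where $q=k/(k+33\tau)$ and the last step uses Lemmas 2 and 3. Since $P$ was arbitrary, (2) yields

$$1-R_m\ge(1-\varepsilon)(q-4/n)\ge q(1-\eta),\qquad\eta=\varepsilon+\frac4n+\frac{132\tau}{nk}.$$

It remains to absorb $\eta$. For $n\ge n_0$ we have $\eta\le1/2$, uniformly in $k$. Also $k\varepsilon\le52\sqrt{k\log n}\le4\tau$ and $4k/n+132\tau/n\le\tau$, so $k\eta\le5\tau$. Therefore

$$\frac1{1-R_m}\le(1+2\eta)\,\frac{k+33\tau}k\le\frac{k+76\tau}k.$$

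Thus $R_m\le76\tau/(76\tau+k)$, and $\tau=\sqrt{200}\,\sigma$. ∎

## 10 The Square-Root Law and Asymmetry of Projections

*Proof of Theorem 1.* The upper bounds on $\rho_{\rm lin}$ follow from Proposition 1 and Theorem 5. Linear instances are concave, so $\rho_{\rm con}\le\rho_{\rm lin}$.

If $k\ge n/4$, Theorem 2 gives $\rho_{\rm lin}\ge s/(2n)\ge s/(8k)$, and Theorem 3 gives $\rho_{\rm con}\ge\sqrt m/(12k)$. If $k<n/4$, Theorem 4 shows that both quantities are at least $\sqrt n/(\sqrt n+3k)$. In each case the stated lower bounds follow. ∎

*Proof of Corollary 1.* For large $n$, Theorem 4 guarantees retention $\alpha$ whenever $k\le(1/\alpha-1)\sqrt n/3$. Conversely, retention $\alpha$ on the instance of Theorem 5 requires $k^2\le(C/\alpha)^2(n+k\log n)$. This forces $k=O_\alpha(\sqrt n)$. ∎

*Proof of Corollary 2.* Let $Q$ have rank $r$, and suppose $c-QS\subset a(QS-c)$. For each optimal solution $x$ there is $x'\in S$ with $c-Qx=a(Qx'-c)$. The point $z=(x+ax')/(1+a)$ lies in $S$ and satisfies $Qz=c$. It therefore belongs to the fixed subspace $\ker Q+\mathbb Rc$, whose dimension is at most $n-r+1$. Since the objectives are nonnegative, $R_{n-r+1}\ge1/(1+a)$. Theorem 5 with $k=r-1$ now gives $a\ge(r-1)/(C\sqrt{n+r\log n})$. ∎
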